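\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm,booktabs}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\R}{\mathcal R}

\begin{document}

\title{\bf The Exact Cost of Differential Privacy in\\ Jaccard Similarity Search at Every Privacy Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Differentially private (DP) versions of minwise hashing, one permutation hashing and consistent weighted sampling let users publish sketches that protect every coordinate of their data. A main purpose of these sketches is near neighbor search, and experiments show that their utility depends strongly on the privacy parameter $\epsilon$. This raises the question of how efficiently one can search at a given $\epsilon$ with the best possible sketch.

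\vspace{0.1in}
\noindent We determine the optimal trade-off between the space and query exponents of hashing-based search, for every $\epsilon>0$ and every pair of similarity thresholds, on binary data and on data with bounded integer weights. The answer is given by a two-function hypercontractive inequality restricted to functions whose values differ by a factor of at most $e^\epsilon$. It is attained on worst-case databases of $n$ vectors by a pure $\epsilon$-DP sketch of $O(\log^3 n)$ bits, once the vectors have $f\geq\log^3n$ non-zeros. The matching lower bound covers all $(\epsilon,\delta)$-DP sketches with $\delta=o(1/f)$, of any length, indexed by data-independent filters or by data-dependent search trees. When unrelated sets are nearly disjoint, the optimal exponent is the root of one explicit equation and decays as $1/\epsilon$. For sets of equal size, the exponent is independent of $\epsilon$ if and only if the lower similarity threshold is at least $1/3$.
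\end{abstract}

\section{Introduction}

Fix an integer $q\geq1$ and put $\Sigma=\{0,\dots,q\}$. The weighted Jaccard similarity of $\bm u,\bm v\in\Sigma^D$ is
\[
J(\bm u,\bm v)=\frac{\sum_{i}\min\{u_i,v_i\}}{\sum_{i}\max\{u_i,v_i\}}.
\]
For $q=1$ this is the resemblance of two sets, which is the collision probability of minwise hashing (MinHash)~\citep{broder}. In near neighbor search we store $n$ vectors. Given a query with similarity at least $J_1$ to one of them, we must return one with similarity above $J_2$, where $0\leq J_2<J_1<1$. An index has \emph{exponents} $(\rho_u,\rho_q)$ if it uses space $n^{1+\rho_u+o(1)}$ and query time $n^{\rho_q+o(1)}$. In the balanced case we write $\rho=\rho_u=\rho_q$.

\subsection{Hashing for Jaccard Similarity Search}

Hash tables built from MinHash give $\rho=\log J_1/\log J_2$~\citep{im}. One permutation hashing (OPH)~\citep{oph} produces the hash values in a single pass by dividing the coordinates into bins. The exponent was improved by \citet{cp} and by \citet{ak}. For Euclidean data, \citet{ar15} and \citet{alrw} obtained the optimal hashing exponents by reducing worst-case databases to random ones. As $J_2\to0$, the MinHash exponent tends to zero, because a few shared elements then identify the neighbor.

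\subsection{Hashing and Differential Privacy}

Differential privacy~\citep{dmns} forbids revealing those elements. \citet{abs} applied randomized response to MinHash. \citet{lili} developed DP-OPH for binary data and DP-BCWS for weighted data, with public hash functions and with neighboring vectors differing in one coordinate. They measured retrieval accuracy as a function of $\epsilon$, reported good classification accuracy for $\epsilon$ between $5$ and $10$, and proposed to look for better constructions through local sensitivity. Behind this work is the question of what the best private sketch achieves at a given finite $\epsilon$.

A different route is to publish private random projections~\citep{kkmm} and index them by the method of \citet{ar15}. For large sets of equal size this gives the exponent
\begin{equation}\label{eq:euclid}
\rho^\circ=\frac{1-r}{1+r},\qquad\text{where}\quad r=\frac{b_1-b_2}{1-b_2},\quad b_i=\frac{2J_i}{1+J_i},
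\end{equation}
which does not improve as $\epsilon$ grows. Private hashing has also been studied under extended DP~\citep{fkm}, and for range counting with a trusted curator~\citep{abosi}. These works do not determine the best search exponents.

\subsection{Our Contributions}

We define a region $\R_\epsilon\subseteq[0,1]^2$ by a finite-dimensional condition that involves neither $n$ nor $D$. Up to an arbitrarily small loss in the exponents, $(\rho_u,\rho_q)\in[0,\infty)^2$ is achievable by hashing-based search on $\epsilon$-DP sketches \emph{if and only if}
\begin{equation}\label{eq:main}
\alpha\leq(1-\beta)(1+\rho_u)+\beta\rho_q\qquad\text{for all }(\alpha,\beta)\in\R_\epsilon.
\end{equation}
Theorem~\ref{thm:upper} gives the algorithm. Each user publishes one sketch, and a single budget $\epsilon$ pays for the whole index. Theorem~\ref{thm:lower} gives the lower bound, which also covers approximate DP. Thus no sketch satisfying this privacy definition, whether or not it uses local sensitivity, has better exponents.

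Section~\ref{sec:explicit} evaluates the answer for sets of equal size. For $J_2=0$, the optimal balanced exponent $\rho_\epsilon$ is the unique root in $(0,1)$ of
\begin{equation}\label{eq:root}
b_1\big(e^{\epsilon(1+\rho)/2}-1\big)^2=(1+\rho)(e^\epsilon-1)-2\big(e^{\epsilon(1+\rho)/2}-1\big).
\end{equation}
For every $J_2<1/3$ and every $\epsilon>0$ we have $\rho_\epsilon<\rho^\circ$. For $J_2\geq1/3$, privacy costs nothing in the exponent.

Several ideas in the proofs come from earlier work. Filters defined by empirical distributions, and their link to hypercontractivity, appear in \citet{dubiner} and \citet{ak}. Removing dense clusters before filtering is due to \citet{ar15}, and our potential argument is of the kind used by \citet{fk}. The passage from expansion to search lower bounds follows \citet{ptw} and \citet{alrw}, and restricting data-dependent hashing by description length follows \citet{ar16}. The unrestricted ribbon and its entropy form are due to \citet{ag} and \citet{nair}. \citet{bl} studied functional inequalities for functions with bounded increments. The new steps are to identify the inequality that captures privacy exactly, to attain it with noisy histograms, and to carry out the reduction from worst-case data using only private sketches.

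\section{Background on Differential Privacy, Search, and Hypercontractivity}

All logarithms are natural, and distances between distributions are in $\ell_1$. The parameters $q$, $\epsilon$, $J_1$, $J_2$ and a size ratio $C\geq1$ are fixed while $n\to\infty$. We assume $f\geq\lceil\log^3n\rceil$ throughout.

\begin{definition}[Private sketch]
A sketch is a finite string computed from a vector, a public seed shared by all users, and independent private coins. It is $(\epsilon,\delta)$-DP if, whenever $\bm u,\bm u'$ differ in one coordinate, every event $Z$ about the pair (seed, sketch) satisfies $\Pr_{\bm u}[Z]\leq e^\epsilon\Pr_{\bm u'}[Z]+\delta$.
\end{definition}

\begin{definition}[Search with tolerance $\eta$]
The data vectors $\bm u_1,\dots,\bm u_n$ and the query $\bm v$ are fixed independently of the seed and have $\ell_1$ norms in $[(1-\eta)f,(C+\eta)f]$. The server sees only their sketches. If some $J(\bm u_i,\bm v)\geq J_1-\eta$, it must return an index $j$ with $J(\bm u_j,\bm v)\geq J_2+\eta$.
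\end{definition}

A positive tolerance makes the problem harder. Our algorithm works for a sufficiently small $\eta>0$, and our lower bound holds for every $\eta>0$.

\vspace{0.1in}
\noindent\textbf{Hashing-based indexes.} In both models below, the returned index must be one of the candidates that the query retrieves. Size and cost are bounded in expectation on every input, including queries with no near neighbor.
\begin{itemize}
\item A \emph{list index}~\citep{alrw} consists of sets of sketches $(U_\ell,V_\ell)$ that depend only on the seed. List $\ell$ stores the data whose sketches lie in $U_\ell$. A query whose sketch lies in $V_\ell$ retrieves this list and pays one plus its length. The size is the total length of the lists.
\item A \emph{search tree} may depend on the data sketches in any way. Its leaves carry data indices. Each node $z$ has a set $V_z$ of query sketches that reach it; all sketches reach the root, and the sets shrink along every path. The sets must come from a collection $\mathcal F$ of size $2^{n^{o(1)}}$ fixed by the seed. A query pays the number of children of each node it reaches, and retrieves the leaves it reaches. The size is the number of edges.
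\end{itemize}

\noindent\textbf{The private ribbon.} For a distribution $P$ on $\Sigma^2$, write $P^X$ and $P^Y$ for its marginals.

\begin{definition}[Private ribbon]
$R_\epsilon(P)$ is the set of $(\alpha,\beta)\in[0,1]^2$ such that
\begin{equation}\label{eq:ribbon}
\E_P\big[g(X)^\alpha h(Y)^\beta\big]\leq(\E g(X))^\alpha(\E h(Y))^\beta\qquad\text{for all }g,h:\Sigma\to[1,e^\epsilon].
\end{equation}
\end{definition}

For distributions $p',p$ on $\Sigma$, let
\[
\KL_\epsilon(p'\|p)=\max_{g:\Sigma\to[1,e^\epsilon]}\big\{\E_{p'}\log g-\log\E_pg\big\}.
\]
This quantity is jointly continuous, is non-decreasing in $\epsilon$, and lies between $0$ and the relative entropy $\KL(p'\|p)$. The Gibbs formula $\log\E_Pe^\phi=\max_Q\{\E_Q\phi-\KL(Q\|P)\}$ shows that \eqref{eq:ribbon} is equivalent to
\begin{equation}\label{eq:entropy}
\KL(Q\|P)\geq\alpha\,\KL_\epsilon(Q^X\|P^X)+\beta\,\KL_\epsilon(Q^Y\|P^Y)\qquad\text{for all }Q.
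\end{equation}
In particular, $R_\epsilon(P)$ is closed under decreasing $\alpha$ or $\beta$.

A \emph{profile} is a finite list of weights $\nu_c>0$ and distributions $P_c$ on $\Sigma^2$. It describes a random instance with $\nu_cf$ coordinates in class $c$, on each of which a near pair has law $P_c$. Near and unrelated pairs are summarized by the measures
\[
\bar P=\sum_c\nu_cP_c,\qquad \bar P^\perp=\sum_c\nu_c\,P_c^X\otimes P_c^Y.
\]
For a measure on $\Sigma^2$, let $J$ be the integral of $\min\{x,y\}$ divided by that of $\max\{x,y\}$.

\begin{definition}[The region $\R_\epsilon$]
A profile is \emph{$\eta$-admissible} if
\[
\textstyle\int x\,d\bar P,\ \int y\,d\bar P\in[1-\eta,C+\eta],\qquad J(\bar P)\geq J_1-\eta,\qquad J(\bar P^\perp)\leq J_2+\eta.
\]
Let $\R_\epsilon^\eta$ be the closure of the union of $\bigcap_cR_\epsilon(P_c)$ over all $\eta$-admissible profiles, and let $\R_\epsilon=\bigcap_{\eta>0}\R_\epsilon^\eta$.
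\end{definition}

Admissibility depends on four linear functions of the weights, so four classes suffice by Carath\'eodory's theorem.

\section{Optimal Jaccard Similarity Search with Differential Privacy}

Fix $(\rho_u,\rho_q)$ satisfying \eqref{eq:main}, fix $\gamma>0$, and put $\lambda=1+\rho_u+\gamma$ and $\mu=\rho_q+\gamma$. The sets $\R_\epsilon^\eta$ are compact and nested. Hence there is $0<\eta<(J_1-J_2)/8$ with
\begin{equation}\label{eq:strict}
\alpha<(1-\beta)\lambda+\beta\mu\qquad\text{for all }(\alpha,\beta)\in\R_\epsilon^{4\eta}.
\end{equation}

\subsection{The Private Sketch}

Algorithm~\ref{alg:sketch} is used for both data and queries. Like OPH, it first collects the coordinates in bins. It then releases a very noisy copy of the binned vector, from which the server learns the structure of the database, and noisy histograms of short blocks, which serve as filters.

The constants $\Lambda\geq1$, $\epsilon_1\in(0,\epsilon)$ and $k_0$ are chosen below, as is an integer $m=\Theta(\sqrt{\log\log n})$. We set
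\[
d=\lceil\log^3n\rceil,\qquad H=\lceil e^{m^{3/2}}\rceil,\qquad \tau=\frac{e^{\epsilon-\epsilon_1}-1}{e^{\epsilon-\epsilon_1}+q}.
\]
Note that $H=(\log n)^{o(1)}$ and that $H$ eventually exceeds every $e^{O(m)}$.

\begin{algorithm}[h]
\textbf{Input:} $\bm u\in\Sigma^D$

\textbf{Seed:} Each coordinate independently goes to one of $d$ bins, with probability $1/(\Lambda f)$ for each bin, or is dropped. There are $\lceil\log n\rceil$ \emph{pools} of $H$ \emph{tuples}. A tuple consists of $k_0$ \emph{blocks}, and a block is a sequence of $m$ bins. All these bins are drawn independently and uniformly.
\begin{algorithmic}[1]
\State Let $x_i$ be the largest entry of $\bm u$ in bin $i$, or $0$ if the bin is empty
\State Release the \emph{coarse copy} $\tilde x$: independently, $\tilde x_i=x_i$ with probability $\tau$ and is uniform on $\Sigma$ otherwise
\If{no bin is drawn twice in the pools}
\For{each block}
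\State Count the occurrences of each symbol of $\Sigma$ in $x$ on the block
\State Add to each count an independent integer $Z$ with $\Pr[Z=j]\propto e^{-\epsilon_1|j|/2}$
\State Release the noisy counts, clipped to $[-1,m+1]$
\EndFor
\EndIf
\end{algorithmic}
\caption{Private bin-wise histogram sketch}
\label{alg:sketch}
\end{algorithm}

\begin{lemma}\label{lem:privacy}
Algorithm~\ref{alg:sketch} is $\epsilon$-DP for every value of the seed and outputs $O(\log^3n)$ bits.
\end{lemma}
\begin{proof}
Changing one coordinate changes at most one $x_i$. The coarse copy is randomized response with parameter $\epsilon-\epsilon_1$. At most one released histogram changes, by at most $2$ in $\ell_1$, which costs $\epsilon_1$. The histograms take $(\log n)^{1+o(1)}$ bits and the coarse copy takes $O(d)$.
\end{proof}

The pools draw $(\log n)^{1+o(1)}$ bins, so a repetition has probability $o(1)$. In the utility analysis we may therefore assume that the histograms are always released. From now on $x$ denotes a binned data vector, $x^*$ the binned near neighbor, and $y$ the binned query. Data points with different indices are treated as distinct.

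\begin{lemma}\label{lem:bin}
For a large enough constant $\Lambda$, with probability $1-o(1)$, binning changes no similarity to the query by more than $\eta$, and $\Lambda\|x\|_1/d$ is within $\eta$ of $\|\bm u\|_1/f$ for all $n+1$ vectors.
\end{lemma}
\begin{proof}
Fix a pair of vectors. Their joint support has at most $2(C+1)f$ coordinates. The following holds with probability $1-n^{-\omega(1)}$ by Chernoff bounds. For each non-zero pair of symbols, the number of retained coordinates carrying it, multiplied by $\Lambda/d$, is within $o(1)$ of the original number divided by $f$. At most $4(C+1)d/\Lambda$ coordinates of the joint support are retained. Each of them lands in a bin occupied by an earlier one with conditional probability at most $4(C+1)/\Lambda$, so there are $O(d/\Lambda^2)$ such collisions. All the normalized sums thus have error $O(1/\Lambda)+o(1)$, with a constant depending only on $q$ and $C$. Take a union bound.
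\end{proof}

The chance that a noisy histogram equals a target falls by a factor $e^{\epsilon_1}$ for each symbol that would have to change to reach the target. This is how $\KL_{\epsilon_1}$ enters the algorithm.

\begin{lemma}\label{lem:hist}
Suppose the $m$ symbols of a block are independent, with laws within $\kappa$ of $p$. If $p'$ is a distribution and $mp'$ is integral, then the noisy histogram equals $mp'$ with probability at most $\exp(-m[\KL_{\epsilon_1}(p'\|p)-\kappa e^\epsilon])$.
\end{lemma}
\begin{proof}
Let $g$ attain $\KL_{\epsilon_1}(p'\|p)$ and let $T$ be the true histogram. Since $mp'-T$ sums to zero and $0\leq\log g\leq\epsilon_1$, the conditional probability given $T$ is at most
\[
e^{-\epsilon_1\|mp'-T\|_1/2}\leq e^{-m\E_{p'}\log g}\prod_{a\in\Sigma}g(a)^{T_a}.
\]
The product has expectation at most $(\E_pg+\kappa e^\epsilon)^m\leq(\E_pg)^m\exp(m\kappa e^\epsilon)$.
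\end{proof}

\subsection{A Finite Menu of Filters}

A \emph{plan} $\pi$ consists of pairs $(P_j,Q_j)_{j\leq k}$ of distributions on $\Sigma^2$, with $Q_j$ rational, and numbers $A$, $B$, $\sigma>0$, $\kappa_\pi>0$. With $I=\sum_j\KL(Q_j\|P_j)<\infty$, we require:
\begin{enumerate}
\item[(P1)] $A\leq\sum_j\KL_{\epsilon_1}(Q_j^X\|P_j^X)$ and $B\leq\sum_j\KL_{\epsilon_1}(Q_j^Y\|P_j^Y)$.
\item[(P2)] $I+3\sigma<\lambda(A-2\sigma)$ and $I-B+5\sigma<\mu(A-2\sigma)$.
\item[(P3)] $2k\kappa_\pi e^\epsilon\leq\sigma$, and all positive entries of each $P_j$ are at least $2\kappa_\pi$. If each $P_j'$ is within $\kappa_\pi$ of $P_j$, then $\sum_j\KL(Q_j\|P_j')\leq I+\sigma$.
\end{enumerate}
These conditions imply $A>2\sigma$ and $B\leq I$. The corresponding filter will pass a typical data point, the query, and the near pair with probabilities of roughly $e^{-mA}$, $e^{-mB}$ and $e^{-mI}$.

\begin{lemma}\label{lem:menu}
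There are $\epsilon_1<\epsilon$ and a finite menu of plans with the following property. For every $4\eta$-admissible profile of total weight at most $\Lambda$, some plan $\pi$ has each $P_j$ within $\kappa_\pi$ of a distribution of the profile.
\end{lemma}
\begin{proof}
Let $\mathcal K$ be the family of compact sets of distributions on $\Sigma^2$ that contain all the distributions of some such profile. By Carath\'eodory's theorem, a bounded number of classes suffices to preserve $\bar P$ and $\bar P^\perp$, and hence the total weight. Taking limits of these classes shows that $\mathcal K$ is closed, and so compact, in the Hausdorff metric.

Fix $K\in\mathcal K$. For $P\in K$ and $Q\ll P$, let $I,A,B$ be the three divergences in \eqref{eq:entropy}, in order, and form the vector $(I-\lambda A,\ I-B-\mu A)$. We claim that some convex combination of these vectors has both entries negative. If not, a separating line gives $\beta\in[0,1]$ such that
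\[
I\geq\alpha A+\beta B\quad\text{for all such }P,Q,\qquad\text{where }\alpha=(1-\beta)\lambda+\beta\mu.
\]
If $\alpha\leq1$, then $(\alpha,\beta)\in\R_\epsilon^{4\eta}$, contradicting \eqref{eq:strict}. Suppose $\alpha>1$. For $Q(x,y)\propto g(x)P(x,y)$ with $g:\Sigma\to[1,e^\epsilon]$ we have $I=A$, and so $I=0$. Thus $P^X$ is a point mass for every $P\in K$. This gives $\bar P=\bar P^\perp$, contradicting $J_1-4\eta>J_2+4\eta$. The claim follows.

By continuity, both entries stay negative if we make the coefficients and the $Q$'s rational and replace $\epsilon$ by a slightly smaller number. After scaling and repeating terms, all coefficients equal one. Choosing $\sigma$ and then $\kappa_\pi$ small gives a plan with every $P_j\in K$. This plan serves all sets within Hausdorff distance $\kappa_\pi$ of $K$. Take a finite subcover of $\mathcal K$ and let $\epsilon_1$ be the largest parameter used. Increasing the parameter preserves (P1).
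\end{proof}

Let $k_0$ be the largest length of a plan in the menu, and choose $m$ so that every $mQ_j$ is integral. Fix $\kappa\leq\min_\pi\kappa_\pi$ such that $\Lambda\kappa/\eta$ is sufficiently small in terms of $q$ and $C$.

\subsection{The Search Tree}

From a coarse copy the server computes
\[
\hat x_i=\frac1\tau\Big(\bm e_{\tilde x_i}-\frac{1-\tau}{|\Sigma|}\bm 1\Big)\in\mathbb R^\Sigma.
\]
This is an unbiased estimate of the indicator vector $\bm e_{x_i}$, with Euclidean norm at most $M=2/\tau$. For $c\subseteq[d]$, let $\bar x_c$ be the average of $\hat x_i$ over $c$, and put
\[
\langle x,z\rangle_c=\frac1{|c|}\sum_{i\in c}(\hat x_i-\bar x_c)\cdot(\hat z_i-\bar z_c),\qquad \xi=\Big(\frac{\kappa^2}{4|\Sigma|}\Big)^2,\qquad t=\Big\lceil\frac{M^4}{\kappa\xi^2}\Big\rceil.
\]
Each node of the tree holds a partition $\Pi$ of $[d]$ into classes. At the root there is one class, of depth $0$. \emph{Splitting} a class by a data point $z$, called a \emph{pivot}, divides it according to the value of $\tilde z_i$ into classes of depth one greater. A class is \emph{active} if its depth is less than $t$ and it has at least $\kappa|\Sigma|^{-t}d$ bins. Only active classes are split, so each path contains at most $|\Sigma|^t=O(1)$ splits.

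\begin{algorithm}[h]
\textbf{Input:} Data sketches $S$; partition $\Pi$; pool number $\ell$, equal to $1$ at the root
\begin{algorithmic}[1]
\State $N\leftarrow|S|$. If $N\leq H^2$, attach all points as leaves and return
\While{for some active $c$ and $z\in S$, the set $S'=\{x\in S:\langle x,z\rangle_c>\xi\}$ has $|S'|\geq N/H^2$}
\State Attach $z$ as a leaf, and attach \textsc{Build}$(S',\ \Pi\text{ with $c$ split by $z$},\ \ell)$ \Comment{cluster}
\State $S\leftarrow S\setminus S'$
\EndWhile
\State By rounding, divide $S$ into $O(1)$ groups, in each of which the vectors $\bar x_c$ are within $\kappa/4$ of each other for every active $c$
\For{each group $G$}
\State Attach a uniformly random point of $G$ as a leaf
\If{$|G|\leq N/H$} attach \textsc{Build}$(G,\Pi,\ell)$ \Comment{small group}
\Else
\For{each plan and each sequence $c_1,\dots,c_k$ of active classes}
\State Form a \emph{family}: the first $\lfloor e^{m(I+3\sigma)}\rfloor$ tuples of pool $\ell$ (or all, if fewer) whose $j$-th block lies in $c_j$ for every $j\leq k$
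\For{each tuple of the family}
\State $S'\leftarrow\{x\in G:\text{the noisy histogram of $x$ on block $j$ is }mQ_j^X\text{ for all }j\leq k\}$
\If{$0<|S'|\leq Ne^{-m(A-2\sigma)}$} attach \textsc{Build}$(S',\Pi,\ell+1)$ \Comment{filter}
\EndIf
\EndFor
\EndFor
\EndIf
\EndFor
\end{algorithmic}
\caption{\textsc{Build}$(S,\Pi,\ell)$}
\label{alg:build}
\end{algorithm}

\vspace{0.1in}
\noindent\textbf{Answering a query.} At each node of Algorithm~\ref{alg:build}, the query enters all leaves, clusters and small groups. It \emph{matches} a tuple of a family if its noisy histogram on block $j$ is $mQ_j^Y$ for all $j\leq k$. If it matches at most $e^{m(I-B+5\sigma)}$ tuples of a family, it enters the children attached for those tuples. Otherwise it skips the family. For each candidate $x$, the server estimates the empirical law of $(x_i,y_i)$ by $d^{-1}\sum_i\hat x_i\otimes\hat y_i$. It returns the candidate with the largest estimated similarity.

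A path has at most $\log n$ filter edges, so there are enough pools. Given the seed, each filter test is described by a plan, a subset of a pool and one tuple. Hence $|\mathcal F|\leq2^{O(H\log n)}$, and this is a search tree in our sense.

\begin{lemma}\label{lem:cost}
On every input, the tree has size $n^{\lambda+o(1)}$ and every query takes time $n^{\mu+o(1)}$.
\end{lemma}
\begin{proof}
Every node has at most $W=O(H^2)$ children and is processed by a query in time $n^{o(1)}$. Let $N_i$ be the sizes of its small-group and filter children. There are $O(1)$ groups and families, so (P2) gives, for large $n$,
\[
\sum_{\text{all }i}(N_i/N)^\lambda\leq\frac12,\qquad\sum_{i\text{ entered}}(N_i/N)^\mu\leq\frac12.
\]
Suppose at most $j$ further splits are possible. By induction on $j$ and then on $N$, the subtree has at most $(4W)^{j+1}N^\lambda$ edges. Indeed, the node itself, its clusters and its other children contribute at most
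\[
W+W(4W)^jN^\lambda+\tfrac12(4W)^{j+1}N^\lambda.
\]
The same induction with $\mu$ bounds the query cost. At the root, $(4W)^{j+1}=n^{o(1)}$.
\end{proof}

\subsection{Utility Analysis}

Condition on a binning that satisfies Lemma~\ref{lem:bin}. Consider the sets $c$ of at least $\kappa^2|\Sigma|^{-t}d$ bins that are obtained by prescribing the values of at most $t$ coarse copies of data points, and possibly the values of $x^*$ and $y$. Call the coarse copies \emph{accurate} if two conditions hold:
\begin{itemize}
\item For every such $c$ and every data point $x$ whose coarse copy was not used to define it, $\bar x_c$ is within $d^{-1/4}$ of the empirical law of $x$ on $c$.
\item All estimated similarities to the query have error $o(1)$.
\end{itemize}
The noise in $\tilde x$ is independent of $c$. Hoeffding's inequality and a union bound over $O(n^{t+1})$ choices therefore show that the copies are accurate with probability $1-o(1)$.

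Let $P_c$ be the empirical law of $(x_i^*,y_i)$ on a class $c$, and let $c_{ab}=\{i\in c:x_i^*=a,\ y_i=b\}$. Call $x$ \emph{typical} if, for every active $c$ and every $(a,b)$ with $P_c(a,b)\geq\kappa$, the empirical law of $x$ on $c_{ab}$ is within $\kappa$ of $P_c^X$.

\begin{lemma}\label{lem:regular}
Assume the coarse copies are accurate. Suppose $x^*$ lies in group $G$ at a node with $N>H^2$, and is not one of the pivots defining $\Pi$. Then:
\begin{enumerate}
\item[(i)] All but $O(N/H^2)$ points of $G$ are typical.
\item[(ii)] If some typical $x$ has $J(x,y)<J_2+3\eta$, then the active classes, with weights $\Lambda|c|/d$ and laws $P_c$, form a $4\eta$-admissible profile.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Fix an active class $c$. Let $r(x)=(\hat x_i-\bar x_c)_{i\in c}$, with the inner product normalized by $|c|$, so that $\|r(x)\|\leq M$. Given $w$ with $\|w\|\leq1$, let $Z$ be the set of $x\in G$ with $\langle r(x),w\rangle>2\sqrt\xi$. Since the clustering loop has stopped,
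\[
4\xi|Z|^2\leq\Big\|\sum_{x\in Z}r(x)\Big\|^2\leq\xi|Z|^2+M^2|Z|\,N/H^2.
\]
Thus $|Z|=O(N/H^2)$. Apply this to the $O(1)$ vectors $w$ that equal $\bm e_s$ or $-\bm e_s$ on a cell $c_{ab}$ and vanish elsewhere, for $s\in\Sigma$. Discard all the resulting sets $Z$ and the $O(1)$ pivots defining $\Pi$. For each remaining $x$ and each cell with $P_c(a,b)\geq\kappa$,
\[
\|\bar x_{c_{ab}}-\bar x_c\|_1\leq2|\Sigma|\sqrt\xi/\kappa=\kappa/2,\qquad\|\bar x_c-\bar x_c^*\|_1\leq\kappa/4.
\]
By accuracy, $x$ is typical.

(ii) We first bound the inactive classes, using the potential $\sum_{c\in\Pi}(|c|/d)\|\bar x_c^*\|_2^2\leq M^2$. Whenever a class $c$ was split by a pivot $z$ on the path to this node, we had $\langle x^*,z\rangle_c>\xi$. The vector $r(z)$ is constant on each new class. So the projection of $r(x^*)$ onto such vectors has norm at least $\xi/M$, and the potential grew by at least $(|c|/d)\xi^2/M^2$. Hence the average depth of a bin is at most $M^4/\xi^2$, and classes of depth $t$ cover at most $\kappa d$ bins. There are at most $|\Sigma|^t$ classes, so those that are too small cover at most $\kappa d$ more.

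On an active class, the empirical law of $(x_i,y_i)$ is within $\kappa+2|\Sigma|^2\kappa$ of $P_c^X\otimes P_c^Y$, because $x$ is typical. Therefore $\bar P$ and $\bar P^\perp$ are within $O(\Lambda\kappa)$ of $\Lambda$ times the empirical laws of $(x^*,y)$ and $(x,y)$, with a constant depending only on $q$. Lemma~\ref{lem:bin} gives $J(x^*,y)\geq J_1-2\eta$ and normalized norms in $[1-2\eta,C+2\eta]$. By the choice of $\kappa$, each admissibility condition loses at most a further $\eta$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $(\rho_u,\rho_q)$ satisfy \eqref{eq:main}. For every $\gamma>0$ there is $\eta>0$ such that Algorithms~\ref{alg:sketch} and~\ref{alg:build} solve search with tolerance $\eta$ on every input, with probability $1-o(1)$ and exponents $(\rho_u+\gamma,\rho_q+\gamma)$. The sketch is $\epsilon$-DP and has $O(\log^3n)$ bits, and the tree is built in polynomial time.
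\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:privacy} and~\ref{lem:cost}, only the success probability remains. Call $x$ \emph{good} if $J(x,y)\geq J_2+3\eta$. The point $x^*$ is good. If any candidate is good, accuracy and Lemma~\ref{lem:bin} imply that the returned index is valid.

Condition on accurate coarse copies, and follow $x^*$ down the tree. We are done if $x^*$ is attached as a leaf, which includes the case that it is a pivot. If it falls in a cluster or a small group, we move there, and so does the query. Otherwise $x^*$ lies in a group $G$ with $|G|>N/H$. If all typical points of $G$ are good, the random leaf of $G$ is good with probability $1-O(1/H)$, and we stop.

In the remaining case, Lemmas~\ref{lem:regular} and~\ref{lem:menu} give a plan and active classes $c_1,\dots,c_k$ with $P_{c_j}$ within $\kappa_\pi$ of $P_j$. The current pool and its noise are independent of the path so far. A tuple falls in these classes with probability at least $e^{-O(m)}$, so the family has its full size except with probability $e^{-\sqrt H}$. Condition on which tuples form the family. They are independent, and the bins of block $j$ are independent and uniform in $c_j$.

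For one tuple, let $\mathcal E$ be the event that, on every block $j\leq k$, the pair $(x^*,y)$ has empirical law exactly $Q_j$ and both histograms receive zero noise. The standard estimate for the probability of a type, together with (P3), gives
\[
\Pr[\mathcal E]\geq m^{-O(1)}\exp\Big(-m\sum_j\KL(Q_j\|P_{c_j})\Big)\geq e^{-m(I+2\sigma)}.
\]
Condition on $\mathcal E$ and on the values of $(x^*,y)$ along the blocks. The bins are now independent and uniform in cells $(c_j)_{ab}$ with $Q_j(a,b)>0$. By (P3), these cells have $P_{c_j}(a,b)\geq\kappa$. The symbols of a typical $x\neq x^*$ on block $j$ are thus independent, with laws within $2\kappa_\pi$ of $P_j^X$. Lemma~\ref{lem:hist} yields
\[
\E\big[|S'|\ \big|\ \mathcal E\big]\leq Ne^{-m(A-\sigma)}+O(N/H^2).
\]
By Markov's inequality, the child is attached with conditional probability at least $1/2$. The family has $\lfloor e^{m(I+3\sigma)}\rfloor$ independent tuples. So, except with probability $\exp(-\Omega(e^{\sigma m}))$, the query matches a tuple whose child is attached and contains $x^*$.

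It remains to check that the family is not skipped. By Lemma~\ref{lem:hist}, the query matches each tuple independently with probability at most $e^{-m(B-\sigma)}$. The expected number of matches is at most $e^{m(I-B+4\sigma)}$. Since $I\geq B$, a Chernoff bound shows that the limit $e^{m(I-B+5\sigma)}$ is exceeded with probability $\exp(-\Omega(e^{\sigma m}))$.

There are at most $\log n$ filter steps. Since $e^{\sigma m}/\log\log n\to\infty$ for every plan in the menu, their total failure probability is $o(1)$.
\end{proof}

\section{A Matching Lower Bound for All Private Sketches}

We first show that \eqref{eq:ribbon} passes from single coordinates to arbitrary private sketches. That a private output changes the conditional odds of each coordinate by at most $e^\epsilon$ was used by \citet{mmprtv}. \citet{rrst} treat $\delta>0$ one coordinate at a time in a related way.

\begin{lemma}\label{lem:tensor}
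Let $(X_i,Y_i)\sim P_i$ be independent for $i\leq D$, and let $\alpha,\beta>0$ satisfy $(\alpha,\beta)\in\bigcap_iR_\epsilon(P_i)$. Let $S$ and $T$ be $(\epsilon,\delta)$-DP sketches of $X$ and $Y$, possibly from different mechanisms. For each seed, with $p$ and $p'$ the conditional laws of $S$ and $T$, there is a measure $\omega$, dominated by the conditional law of $(S,T)$, such that
\begin{equation}\label{eq:rect}
\omega(U\times V)\leq p(U)^\alpha\,p'(V)^\beta\qquad\text{for all }U,V.
\end{equation}
On average over the seed, $\omega$ has total mass at least $1-2|\Sigma|D\delta$.
\end{lemma}
\begin{proof}
For $F:\Sigma^D\to[0,\infty)$ write $F(x_{\leq i})=\E F(x_{\leq i},X_{>i})$. Call $F$ \emph{flat} if $F(x_{<i},a)\leq e^\epsilon F(x_{<i},b)$ for all $i$, $x_{<i}$, $a$ and $b$. Define flat functions of $Y$ in the same way. Sums of flat functions are flat. Since \eqref{eq:ribbon} is homogeneous in $g$ and $h$, we can apply it to coordinates $D,D-1,\dots,1$ in turn. For flat $F$ and $G$ this gives
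\begin{equation}\label{eq:flat}
\E[F(X)^\alpha G(Y)^\beta]\leq(\E F)^\alpha(\E G)^\beta.
\end{equation}

Fix the seed and let $F_s(x)=\Pr[S=s\mid X=x]$. We approximate $F_s$ by a flat function with the same mean. For each prefix put $\phi_i(a)=F_s(x_{<i},a)/F_s(x_{<i})$, with $\phi_i\equiv1$ if the denominator is zero. Let
\[
\psi_i=\min\{\phi_i,\ e^\epsilon\min_b\phi_i(b)\},\qquad\tilde\phi_i=\psi_i+\E_{X_i}[\phi_i-\psi_i].
\]
Both $\phi_i$ and $\tilde\phi_i$ have mean one, and $\max\tilde\phi_i\leq e^\epsilon\min\tilde\phi_i$. Hence $\tilde F_s=(\E F_s)\prod_i\tilde\phi_i$ is flat and has mean $p(s)$. Almost surely $F_s=(\E F_s)\prod_i\phi_i$, and
\[
\prod_i\phi_i-\prod_i\tilde\phi_i\leq\prod_i\phi_i-\prod_i\psi_i\leq\sum_i(\phi_i-\psi_i)\prod_{j\neq i}\phi_j.
\]
Let $X^{i\to b}$ be $X$ with coordinate $i$ set to $b$. Taking expectations and then using convexity,
\[
\E(F_s-\tilde F_s)_+\leq\sum_{i,b}\E\big(F_s(X_{\leq i})-e^\epsilon F_s(X_{<i},b)\big)_+\leq\sum_{i,b}\E\big(F_s(X)-e^\epsilon F_s(X^{i\to b})\big)_+.
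\]
After summing over $s$ and averaging over the seed, privacy bounds the right side by $|\Sigma|D\delta$.

Define $G_{s'}$ and $\tilde G_{s'}$ from $T$ in the same way, and set
\[
\omega(s,s')=\E\big[\min\{F_s,\tilde F_s\}(X)\,\min\{G_{s'},\tilde G_{s'}\}(Y)\big].
\]
The domination and the bound on the mass follow. Finally, $\sum_{s\in U}\min\{F_s,\tilde F_s\}$ is at most both $1$ and $\sum_{s\in U}\tilde F_s$, so it is at most $(\sum_{s\in U}\tilde F_s)^\alpha$. The same holds for $V$ and $\beta$, and \eqref{eq:flat} gives \eqref{eq:rect}.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\eta>0$ and $\delta=o(1/f)$. Suppose that, for every dimension $D=O(f)$, a list index or a search tree on $(\epsilon,\delta)$-DP sketches solves search with tolerance $\eta$ with probability at least $1/2$. Then its exponents $(\rho_u,\rho_q)\in[0,\infty)^2$ satisfy \eqref{eq:main}.
\end{theorem}
\begin{proof}
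The inequality in \eqref{eq:main} is preserved under limits and is trivial when $\alpha+\beta\leq1$. So it suffices to treat $(\alpha,\beta)\in\bigcap_cR_\epsilon(P_c)$ with $\alpha+\beta>1$, for an $(\eta/2)$-admissible profile.

Take $\lfloor\nu_cf\rfloor$ independent coordinates with law $P_c$ for each $c$. This defines a random pair $(X,Y)$ with $D=O(f)$. Draw the data independently from the law of $X$, choose $i^*$ uniformly, and draw the query from the law of $Y$ given $X=\bm u_{i^*}$. Since $f/\log n\to\infty$, Hoeffding's inequality shows that, with probability $1-o(1)$, the input meets the promise and $i^*$ is the only valid answer. Thus $i^*$ is retrieved with probability at least $1/2-o(1)$. We use the measure $\omega$ of Lemma~\ref{lem:tensor}, whose missing mass is $o(1)$ on average. Bounds on query cost will be applied to a query that has the law of $Y$ and is independent of the data.

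\emph{List indexes.} Put $p_\ell=p(U_\ell)$ and $p_\ell'=p'(V_\ell)$. By \eqref{eq:rect} and H\"older's inequality,
\[
\tfrac12-o(1)\leq\E\sum_\ell p_\ell^\alpha(p_\ell')^\beta\leq\Big(\E\sum_\ell p_\ell p_\ell'\Big)^{\alpha+\beta-1}\Big(\E\sum_\ell p_\ell\Big)^{1-\beta}\Big(\E\sum_\ell p_\ell'\Big)^{1-\alpha}.
\]
Up to factors $n^{o(1)}$, the three expectations are at most $n^{\rho_q-1}$, $n^{\rho_u}$ and $n^{\rho_q}$. Comparing exponents gives \eqref{eq:main}.

\emph{Search trees.} Fix the seed, let $S_1,\dots,S_n$ be the data sketches, and put $\varphi(s,V)=\omega(\{s\}\times V)/p(s)$. Call $s$ \emph{special} for $V$ if $\varphi(s,V)>n^{1-\alpha}p'(V)^\beta$. Applying \eqref{eq:rect} to the set $U$ of special sketches gives $p(U)\leq1/n$. Hence at least $k$ of the $S_i$ are special for $V$ with probability at most $1/k!$. Take $k=\lceil\log_2(2n|\mathcal F|)\rceil=n^{o(1)}$. With probability at least $1-1/n$, every $V\in\mathcal F$ has fewer than $k$ special data sketches.

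No sketch is special at the root. For a leaf labeled $i$, walk toward it from the root, and stop at the first node $z$ such that the next node is the leaf or has $S_i$ special. Assign $i$ to $z$. Then $S_i$ is not special for $V_z$, and every query that reaches the leaf reaches $z$. A node with $\deg z$ children is assigned at most $k\deg z$ indices. Given the data sketches, $i^*$ is still uniform, and the query sketch has the law of $T$ given $S=S_{i^*}$. Therefore
\[
\tfrac12-o(1)\leq kn^{-\alpha}\,\E\sum_z\deg z\cdot p'(V_z)^\beta\leq kn^{-\alpha}\Big(\E\sum_z\deg z\Big)^{1-\beta}\Big(\E\sum_z\deg z\cdot p'(V_z)\Big)^\beta.
\]
The last two expectations are the size and the query cost, which gives \eqref{eq:main}.
\end{proof}

The proof also covers sketches that are private only on vectors of the promised size, such as the densified variants in \citet{lili}. Indeed, $X$ or $X^{i\to b}$ violates the promise with probability $e^{-\Omega(f)}$, and this is simply added to $\delta$ in Lemma~\ref{lem:tensor}.

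The condition on $\delta$ is tight up to a polylogarithmic factor. Binning retains a given coordinate with probability at most $d/f$. So for $\delta\geq\lceil\log^3n\rceil/f$, the binned vector can be published with no noise.

\section{Explicit Exponents and Comparison with DP-OPH}\label{sec:explicit}

We now consider sets of equal size, that is, $q=C=1$, with the notation of \eqref{eq:euclid}. By Theorems~\ref{thm:upper} and~\ref{thm:lower}, the optimal balanced exponent is
\[
\rho_\epsilon=\max\{\alpha+\beta-1:(\alpha,\beta)\in\R_\epsilon\}.
\]
Describe a class by $w=\Pr[X=1]$, $v=\Pr[Y=1]$ and $p=\Pr[X=Y=1]$. Up to errors $O(\eta)$, admissibility reads
\begin{equation}\label{eq:adm}
\sum\nu w=\sum\nu v=1,\qquad\sum\nu p\geq b_1,\qquad\sum\nu wv\leq b_2.
\end{equation}
These errors vanish on passing to $\R_\epsilon$, and we omit them. Inequality \eqref{eq:ribbon} says that, for all $a,c\in[e^{-\epsilon},e^\epsilon]$,
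\begin{equation}\label{eq:binary}
1+w(a^\alpha-1)+v(c^\beta-1)+p(a^\alpha-1)(c^\beta-1)\leq(1+w(a-1))^\alpha(1+v(c-1))^\beta.
\end{equation}

\subsection{Nearly Disjoint Sets}

Let $\Psi_\alpha(a)=\alpha(a-1)-(a^\alpha-1)$, which is non-negative.

\begin{theorem}\label{thm:sparse}
Let $J_2=0$. A point $(\alpha,\beta)\in[0,1]^2$ with $\alpha+\beta>1$ lies in $\R_\epsilon$ if and only if
\begin{equation}\label{eq:poisson}
b_1(a^\alpha-1)(c^\beta-1)\leq\Psi_\alpha(a)+\Psi_\beta(c)\qquad\text{for all }a,c\in[e^{-\epsilon},e^\epsilon].
\end{equation}
The exponent $\rho_\epsilon$ is the unique root of \eqref{eq:root} in $(0,1)$, and $\epsilon\rho_\epsilon\to\log(1/b_1)$ as $\epsilon\to\infty$.
\end{theorem}
\begin{proof}
Put $\rho=\alpha+\beta-1$. Apply the AM--GM inequality to $s^\alpha t^\beta=(st)^\rho s^{1-\beta}t^{1-\alpha}$. It bounds the right side of \eqref{eq:binary} by
\[
1+\alpha w(a-1)+\beta v(c-1)+\rho wv(a-1)(c-1).
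\]
Subtract $1$, sum over the classes, and use \eqref{eq:adm} with $b_2=0$. This proves \eqref{eq:poisson} whenever its left side is positive, and it is trivial otherwise.

Conversely, assume \eqref{eq:poisson}. Letting $a$ or $c$ tend to $1$ shows that $\alpha,\beta<1$. So $\Psi_\alpha(a)+\Psi_\beta(c)$ is at least a positive constant times $\Delta=(a-1)^2+(c-1)^2$ on this range. Take one class with $v=w$, $p=(1-\eta)b_1w$ and weight $1/w$. The right side of \eqref{eq:binary} minus the left is at least
\[
\eta w\big(\Psi_\alpha(a)+\Psi_\beta(c)\big)-O(w^2\Delta).
\]
For small $w$ this is non-negative and the profile is $O(\eta)$-admissible. Hence $(\alpha,\beta)\in\R_\epsilon$.

For the balanced exponent, put $\theta=(1+\rho)/2$. Taylor's formula gives
\[
\Phi(\theta,a):=\frac{2\Psi_\theta(a)}{(a^\theta-1)^2}=2\Big(\frac1\theta-1\Big)\int_0^1(1-s)\big(1+s(a^\theta-1)\big)^{1/\theta-2}\,ds.
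\]
Thus $\Phi$ is non-increasing in $a$. For $a>1$ it decreases strictly from $1$ to $0$ as $\theta$ goes from $1/2$ to $1$. Equation \eqref{eq:root} says $b_1=\Phi(\theta,e^\epsilon)$.

If \eqref{eq:poisson} holds, take $c=a=e^\epsilon$ and use $(1-b_1)(a^\alpha+a^\beta)\geq2(1-b_1)a^\theta$. This gives $b_1\leq\Phi(\theta,e^\epsilon)$. If $b_1=\Phi(\theta,e^\epsilon)$, then $(\theta,\theta)$ satisfies \eqref{eq:poisson}, because
\[
b_1(a^\theta-1)(c^\theta-1)\leq\tfrac{b_1}2\big[(a^\theta-1)^2+(c^\theta-1)^2\big]\leq\Psi_\theta(a)+\Psi_\theta(c).
\]
This identifies $\rho_\epsilon$. For $\rho=s/\epsilon$ with $s$ fixed, $\Phi(\theta,e^\epsilon)\to e^{-s}$ as $\epsilon\to\infty$, which gives the limit.
\end{proof}

\subsection{A Threshold at Similarity One Third}

\begin{theorem}\label{thm:third}
If $J_2\geq1/3$, then $\rho_\epsilon=\rho^\circ$ for every $\epsilon>0$, and this is optimal in both models even without privacy. If $J_2<1/3$, then $\rho_\epsilon<\rho^\circ$ for every $\epsilon>0$, while $\sup_\epsilon\rho_\epsilon=\rho^\circ$.
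\end{theorem}
\begin{proof}
Let $(\alpha,\beta)\in\R_\epsilon$ with $\rho=\alpha+\beta-1>0$. Expanding \eqref{eq:ribbon} to second order around constant functions shows that the correlation in each class is at most
\[
\chi=\sqrt{\frac{(1-\alpha)(1-\beta)}{\alpha\beta}}=\sqrt{1-\frac\rho{\alpha\beta}}\leq\frac{1-\rho}{1+\rho}.
\]
The last inequality is strict unless $\alpha=\beta$. Hence
\[
p-wv\leq\chi\sqrt{w(1-v)\,v(1-w)}\leq\chi\Big(\frac{w+v}2-wv\Big).
\]
Summing gives $b_1\leq\chi+(1-\chi)b_2$, that is, $r\leq\chi$. So $\rho_\epsilon\leq\rho^\circ$, with equality exactly when $(\theta,\theta)\in\R_\epsilon$ for $\theta=1/(1+r)$.

Suppose $J_2\geq1/3$, so that $b_2\geq1/2$. Give weight $2b_2-1$ to the class $X=Y=1$, and weight $4(1-b_2)$ to uniform bits with correlation $r$. This profile satisfies \eqref{eq:adm}. The two-point inequality of \citet{bonami} states that such bits satisfy $\E[g(X)h(Y)]\leq\|g\|_{1+r}\|h\|_{1+r}$ for all $g,h$. Thus \eqref{eq:ribbon} holds at $(\theta,\theta)$ for all non-negative functions. Then \eqref{eq:flat} needs no flatness, and the proof of Theorem~\ref{thm:lower} needs no privacy.

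Now suppose $b_2<1/2$. Give weight $b_2$ to the class $X=Y=1$, and weight $(1-b_2)/w$ to the sparse class from Theorem~\ref{thm:sparse} with $r$ in place of $b_1$. This shows that $\rho_\epsilon$ is at least the root of $r=\Phi(\frac{1+\rho}2,e^\epsilon)$, which tends to $\rho^\circ$ as $\epsilon\to0$.

It remains to exclude $(\theta,\theta)$ from $\R_\epsilon$. For $b_2=0$ this follows from $\Phi(\theta,e^\epsilon)<1/\theta-1=b_1$. Let $b_2>0$ and suppose $(\theta,\theta)\in\R_\epsilon$. Ribbons are closed under decreasing a coordinate, so the points approximating $(\theta,\theta)$ can be taken on the diagonal. Use \eqref{eq:binary} with $a=c=1+x$ for a small $x>0$, and put $z=a^\theta$. For a class with $s=(w+v)/2>0$, let $o=wv/s$, so that $o\leq s$. By concavity of the $\theta$-th power,
\[
2s(z-1)+p(z-1)^2\leq\big(1+s(2x+ox^2)\big)^\theta-1\leq s\,\Gamma(o),
\]
where
\[
\Gamma(o)=\frac{(1+ox)^{2\theta}-1}{o}=2\theta x\int_0^1(1+uox)^{2\theta-1}\,du.
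\]
The function $\Gamma$ is increasing and concave. Jensen's inequality and \eqref{eq:adm} give $2(z-1)+b_1(z-1)^2\leq\Gamma(b_2)$. If $Z$ equals $z$ with probability $b_2$ and $1$ otherwise, this can be written as
\[
0\leq\big(\E Z^{1+r}\big)^{2/(1+r)}-(\E Z)^2-r\operatorname{Var}Z.
\]
As $z\downarrow1$, the right side is
\[
-\tfrac13r(1-r)\,b_2(1-b_2)(1-2b_2)(z-1)^3+O((z-1)^4),
\]
which is negative. This is a contradiction.
\end{proof}

\subsection{Comparison with DP-OPH}

Suppose no bin is empty. By the calculation in \citet{lili}, one $b$-bit hash of DP-OPH-rand collides with probability
\[
p(J)=2^{-b}+(1-2^{-b})\Big(\frac{e^\epsilon-1}{e^\epsilon+2^b-1}\Big)^2J.
\]
Standard hash tables then have exponent $\log p(J_1)/\log p(J_2)$. Table~\ref{tab:compare} evaluates the formulas for $J_1=1/3$ and $J_2=0$. The optimal exponent at $\epsilon=1$ is already smaller than that of DP-OPH-rand at $\epsilon=5$.

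\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
 & $\epsilon=1$ & $\epsilon=5$ & $\epsilon=10$\\
\midrule
DP-OPH-rand with the best $b$ & 0.90 & 0.40 & 0.17\\
Private projections with a Euclidean index, \eqref{eq:euclid} & 0.33 & 0.33 & 0.33\\
Optimal exponent, \eqref{eq:root} & 0.28 & 0.14 & 0.08\\
\bottomrule
\end{tabular}
\caption{Balanced search exponents for $J_1=1/3$ and $J_2=0$. Without privacy the exponent is $0$.}
\label{tab:compare}
\end{table}

\section{Conclusion}

For hashing-based Jaccard search, the effect of $\epsilon$-DP is exactly to restrict the hypercontractive inequality to functions with values in $[1,e^\epsilon]$. This determines the trade-off between space and query time at every privacy budget, for binary data and for bounded integer weights. Binning, randomized response and noisy block histograms are enough to attain it on worst-case databases.

The result has three limits. The lower bounds concern list indexes and search trees, and not arbitrary data structures. The vectors must have bounded weights and sizes within a known constant factor of each other. The lower-order terms of the algorithm are large, and we have not tested it experimentally. Finding a practical index that approaches \eqref{eq:root} at moderate $n$ is the natural next step.

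\end{document}
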